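# A Short Convergence Proof for Block-Iterative Operator Splitting and Its Asynchronous ADMM-Like Specialization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of Eckstein's weak convergence theorem for block-iterative projective splitting in Hilbert space. As in the original theorem, a solution must exist, the delays and the gaps between activations of each operator must be bounded, the proximal and relaxation parameters must stay in compact subsets of $(0,\infty)$ and $(0,2)$, and the resolvent errors must pass a relative test. The initialization is arbitrary, and the original uniform bound on the errors is not needed. The main step is to evaluate the separating function at the projection of the iterate, where it is automatically nonpositive. One quadratic inequality then handles delays, skipped blocks and inexact resolvents together. Convergence of the associated asynchronous ADMM-like method follows, given a KKT point, solvable subproblems, and the original scheduling conditions.

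## 1 Introduction

Eckstein [7] proposed an asynchronous relative of the alternating direction method of multipliers (ADMM) for the problem

$$\min\ \sum_{i=1}^n f_i(x_i)\qquad \text{subject to}\qquad \sum_{i=1}^n M_ix_i=b, \tag{1}$$

in which the $f_i:\mathbb R^{n_i}\to\mathbb R\cup\{+\infty\}$ are closed proper convex functions, $M_i\in\mathbb R^{m\times n_i}$, and $b\in\mathbb R^m$. The method specializes a block-iterative splitting algorithm for monotone inclusions, which descends from [8, 9, 1, 6]. The central result of [7] is its Proposition 14, which asserts the weak convergence of this general algorithm. Our purpose is to prove that result more simply.

The original proof uses ten lemmas and two auxiliary propositions. After the usual Fejér inequality, it has four stages:

- Bounding the resolvent outputs, and with them the gradients of the separating functions
- Deducing that the separator values at the iterates have nonpositive upper limit
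- Comparing these values with delayed counterparts, which control the residuals
- Identifying the weak cluster points by means of an imported theorem, [1, Proposition 2.4].

The analyses in [6, 11] are similar in outline, and [5] surveys the area. The closest alternative proof we know is that of Bùi [3], who derives the weak convergence theorem of [6], with inexact resolvents, from the warped proximal theorem of [4]. That reduction itself passes through the first three stages (see the proof of [3, Theorem 3]) and also uses a maximality theorem for sums of operators. The same three stages appear in Madariaga's recent variant with summable errors [12].

Here, one estimate, Lemma 4, replaces those three stages. The resolvent steps produce a pair of residual vectors whose inner product is at least a fixed multiple of their combined squared norm. When the same residuals are measured from the projection of the current iterate, their inner product is nonpositive, simply because the projection lies in the halfspace. The two pairs are close to each other, so both must be small. No bound on the resolvent outputs or on the separator gradients is involved. The fourth stage takes only a few lines, because affine continuous functions are weakly continuous.

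The other ingredients are known. The separators come from [8, 9], and the description of the Kuhn-Tucker set as an intersection of halfspaces appears in [1, 6]. Inequality (11) below combines inequalities (21) and (22) of [7]. The passage to weak limits uses Minty's monotonicity device and Opial's argument [13, 14], both written out here. Bounding residuals by projection distances goes back at least to Solodov and Svaiter [16]. Johnstone and Eckstein [10, Lemma 8] do so for synchronous projective splitting, through a gradient estimate and an additional error condition. The contribution of this paper is the comparison at the projected point and the short proof that results.

Section 2 contains the whole proof of the main theorem. For completeness, Sections 3 and 4 deduce the other two convergence results of [7], concerning asynchronous implementation and problem (1).

## 2 Convergence of Block-Iterative Operator Splitting

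Let $\mathcal H_0,\dots,\mathcal H_n$ be real Hilbert spaces. For $i=1,\dots,n$, let $T_i:\mathcal H_i\rightrightarrows\mathcal H_i$ be maximal monotone and let $L_i:\mathcal H_0\to\mathcal H_i$ be linear and continuous. We seek $z\in\mathcal H_0$ with

$$0\in\sum_{i=1}^n L_i^*T_i(L_iz). \tag{2}$$

Write $\mathcal H=\mathcal H_1\times\dots\times\mathcal H_n$, $Lz=(L_1z,\dots,L_nz)$, and $T=T_1\times\dots\times T_n$. As a product of maximal monotone operators, $T$ is maximal monotone [2, Proposition 20.23]. Put

$$\mathcal W=\ker L^*,\qquad \mathcal P=\mathcal H_0\times\mathcal W,\qquad Z=\{(z,w)\in\mathcal P\mid w\in T(Lz)\}.$$

Thus $z$ solves (2) exactly when $(z,w)$ belongs to the *Kuhn-Tucker set* $Z$ for some $w$.

For $\mu>0$ and $t\in\mathcal H_i$, Minty's theorem [13] states that exactly one pair $(x,y)\in\operatorname{Gph}T_i$ satisfies $x+\mu y=t$. Following [7], we call this pair $\operatorname{Prox}^\mu_{T_i}(t)$.

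**Algorithm 1** ([7, Algorithm 1]). Fix an integer $\hat k\ge0$ and any $(z^0,w^0)\in\mathcal P$ and $x^{-1},y^{-1}\in\mathcal H$. For $k=0,1,\dots$:

1. Select $I_k\subseteq\{1,\dots,n\}$. For each $i\in I_k$, take $d(i,k)\in\{0,\dots,k\}$, $\mu_{ik}>0$ and an error $e_i^k\in\mathcal H_i$, and set
$$(x_i^k,y_i^k)=\operatorname{Prox}^{\mu_{ik}}_{T_i}\big(L_iz^{d(i,k)}+\mu_{ik}w_i^{d(i,k)}+e_i^k\big). \tag{3}$$
While $k<\hat k$, any pair may be used in place of (3). For $i\notin I_k$, keep $(x_i^k,y_i^k)=(x_i^{k-1},y_i^{k-1})$.

2. Compute $v^k=L^*y^k$, $u^k=\operatorname{proj}_{\mathcal W}(x^k)$ and $\tau_k=\|u^k\|^2+\|v^k\|^2$. Select $\rho_k\in(0,2)$ and set
$$\theta_k=\frac{\rho_k}{\tau_k}\max\big\{0,\langle Lz^k-x^k,y^k-w^k\rangle\big\},$$
or $\theta_k=0$ if $\tau_k=0$.

3. Set $z^{k+1}=z^k-\theta_kv^k$ and $w^{k+1}=w^k-\theta_ku^k$.

In [7] the proximal parameter in (3) is indexed by $i$ and $d(i,k)$, which is a special case of the above. The iterates $p^k=(z^k,w^k)$ remain in $\mathcal P$ because $u^k\in\mathcal W$.

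For $x,y\in\mathcal H$, define the *separator* $c_{x,y}:\mathcal P\to\mathbb R$ by

$$c_{x,y}(z,w)=\langle Lz-x,\,y-w\rangle .$$

**Lemma 1.** *The function $c_{x,y}$ is continuous and affine on $\mathcal P$, with gradient $(L^*y,\operatorname{proj}_{\mathcal W}(x))$. A point $p\in\mathcal P$ lies in $Z$ if and only if $c_{x,y}(p)\le0$ for all $(x,y)\in\operatorname{Gph}T$.*

*Proof.* On $\mathcal P$ we have $\langle Lz,w\rangle=0$, so
$$c_{x,y}(z,w)=\langle z,L^*y\rangle+\langle w,\operatorname{proj}_{\mathcal W}(x)\rangle-\langle x,y\rangle.$$
The second claim is the definition of maximal monotonicity of $T$, applied to the pair $(Lz,w)$. □

The following conditions are those of [7, Assumption 5], without the requirement that the errors be uniformly bounded.

**Assumption 2.** *There are constants $0<\underline\rho\le\bar\rho<2$, $0<\underline\mu\le\bar\mu$ and $\sigma\in[0,1)$, and integers $M\ge1$ and $D\ge0$, such that:*

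1. *Every $\rho_k$ lies in $[\underline\rho,\bar\rho]$.*
2. *Every $\mu_{ik}$ lies in $[\underline\mu,\bar\mu]$.*
3. *Any $M$ consecutive sets $I_k$ cover $\{1,\dots,n\}$.*
4. *$k-d(i,k)\le D$ whenever $i\in I_k$.*
5. *Every use of (3) satisfies*
$$\langle e_i^k,L_iz^{d(i,k)}-x_i^k\rangle\ge-\sigma\|L_iz^{d(i,k)}-x_i^k\|^2, \tag{4}$$
$$\langle e_i^k,y_i^k-w_i^{d(i,k)}\rangle\le\sigma\mu_{ik}\|y_i^k-w_i^{d(i,k)}\|^2. \tag{5}$$

For the rest of this section, suppose that (2) has a solution and that Assumption 2 holds. Put $k_0=\hat k+M$ and $N=M+D$, and let $k\ge k_0$. By parts 3 and 4 of the assumption, each stored pair $(x_i^k,y_i^k)$ was produced by (3) from an iterate $p^{\ell(i,k)}$ with

$$k-N<\ell(i,k)\le k. \tag{6}$$

In particular $(x^k,y^k)\in\operatorname{Gph}T$, so Lemma 1 gives

$$H_k:=\{p\in\mathcal P\mid c_{x^k,y^k}(p)\le0\}\supseteq Z\neq\emptyset .$$

Let $\tilde p^k=(\tilde z^k,\tilde w^k)$ be the projection of $p^k$ onto $H_k$. Since $(v^k,u^k)$ is the gradient of $c_{x^k,y^k}$, steps 2 and 3 amount to

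$$p^{k+1}=p^k+\rho_k(\tilde p^k-p^k). \tag{7}$$

This includes the case $\tau_k=0$, in which the separator is constant and $H_k=\mathcal P$. For $k\ge k_0+N$, define

$$\epsilon_k=\max_{k-N<j\le k}\|\tilde p^k-p^j\|.$$

**Lemma 3.** *The sequence $\{\|p^k-p^*\|\}$ converges for each $p^*\in Z$, and $\epsilon_k\to0$.*

*Proof.* Let $k\ge k_0$. As $p^*\in H_k$, the projection satisfies $\langle\tilde p^k-p^*,\tilde p^k-p^k\rangle\le0$. Expanding the square in (7) therefore gives the Fejér inequality

$$\|p^{k+1}-p^*\|^2\le\|p^k-p^*\|^2-\rho_k(2-\rho_k)\|\tilde p^k-p^k\|^2. \tag{8}$$

This proves the first claim. Since $\rho_k(2-\rho_k)\ge\underline\rho(2-\bar\rho)>0$, it also shows that $\tilde p^k-p^k\to0$. By (7) and the triangle inequality,

$$\epsilon_k\le2\sum_{j=k-N+1}^{k}\|\tilde p^j-p^j\|, \tag{9}$$

and the right side tends to $0$. □

The next lemma is the main step.

**Lemma 4.** *There is a constant $C$ such that $\|(Lz^k-x^k,\ y^k-w^k)\|\le C\epsilon_k$ for all $k\ge k_0+N$.*

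*Proof.* Fix $k$. Measure each stored pair first from the iterate that produced it, and then from $\tilde p^k$:

$$\begin{aligned}
\xi_i&=L_iz^{\ell(i,k)}-x_i^k, &\qquad \eta_i&=y_i^k-w_i^{\ell(i,k)},\\
\tilde\xi_i&=L_i\tilde z^k-x_i^k, &\qquad \tilde\eta_i&=y_i^k-\tilde w_i^k .
\end{aligned}$$

Let $r=\|(\xi,\eta)\|$ and $\delta=\|(\tilde\xi-\xi,\tilde\eta-\eta)\|$. The stored pairs cancel in the differences, so (6) gives

$$\delta\le\Lambda\epsilon_k,\qquad\text{where }\Lambda=\Big(\sum_{i=1}^n\max\{1,\|L_i\|^2\}\Big)^{1/2}. \tag{10}$$

If the $i$th pair was computed with parameter $\mu$, then by (3) its error was $\mu\eta_i-\xi_i$. Conditions (4) and (5) thus read

$$(1-\sigma)\|\xi_i\|^2\le\mu\langle\xi_i,\eta_i\rangle,\qquad (1-\sigma)\|\eta_i\|^2\le\mu^{-1}\langle\xi_i,\eta_i\rangle .$$

Adding these, dividing by $\mu+\mu^{-1}$, and summing over $i$, we get

$$\langle\xi,\eta\rangle\ge\alpha r^2,\qquad\text{where }\alpha=\frac{1-\sigma}{\bar\mu+1/\underline\mu}>0. \tag{11}$$

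On the other hand, $\tilde p^k\in H_k$ says precisely that $\langle\tilde\xi,\tilde\eta\rangle\le0$. By Cauchy-Schwarz,

$$\begin{aligned}
0\ge\langle\tilde\xi,\tilde\eta\rangle
&=\langle\xi,\eta\rangle+\big[\langle\xi,\tilde\eta-\eta\rangle+\langle\tilde\xi-\xi,\eta\rangle\big]+\langle\tilde\xi-\xi,\tilde\eta-\eta\rangle\\
&\ge\alpha r^2-r\delta-\tfrac12\delta^2 .
\end{aligned}$$

Hence $(1+2\alpha)r^2\le(r+\delta)^2$, that is, $r\le\delta/(\sqrt{1+2\alpha}-1)$. Finally, $\|\tilde p^k-p^k\|\le\epsilon_k$ implies

$$\|(Lz^k-x^k,y^k-w^k)\|\le\|(\tilde\xi,\tilde\eta)\|+\Lambda\epsilon_k\le r+\delta+\Lambda\epsilon_k .$$

By (10), the claim holds with $C=\Lambda\big(2+1/(\sqrt{1+2\alpha}-1)\big)$. □

We can now prove the main theorem, [7, Proposition 14].

**Proposition 5.** *If (2) has a solution and Algorithm 1 satisfies Assumption 2, then there are $z^\infty\in\mathcal H_0$ and $w^\infty\in\mathcal H$ such that, for $i=1,\dots,n$,*

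$$z^k\rightharpoonup z^\infty,\qquad w_i^k\rightharpoonup w_i^\infty,\qquad x_i^k\rightharpoonup L_iz^\infty,\qquad y_i^k\rightharpoonup w_i^\infty .$$

*Moreover, $w_i^\infty\in T_i(L_iz^\infty)$ for every $i$ and $\sum_{i=1}^nL_i^*w_i^\infty=0$, so $z^\infty$ solves (2).*

*Proof.* By Lemmas 3 and 4, $\{p^k\}$ is bounded and

$$Lz^k-x^k\to0,\qquad y^k-w^k\to0. \tag{12}$$

For each fixed $(x,y)\in\operatorname{Gph}T$, it follows that

$$c_{x,y}(p^k)=\langle Lz^k-x,y-w^k\rangle=\langle x^k-x,y-y^k\rangle+o(1).$$

The last inner product is nonpositive for $k\ge k_0$, by monotonicity. Being continuous and affine, $c_{x,y}$ is weakly continuous, so $c_{x,y}(p)\le0$ at every weak subsequential limit $p$ of $\{p^k\}$. By Lemma 1, every such $p$ lies in $Z$.

If $p$ and $p'$ are two such limits, Lemma 3 shows that

$$2\langle p^k,p'-p\rangle=\|p^k-p\|^2-\|p^k-p'\|^2+\|p'\|^2-\|p\|^2$$

converges. Passing to the two subsequences gives $\langle p,p'-p\rangle=\langle p',p'-p\rangle$, whence $p=p'$. A bounded sequence in a Hilbert space with only one weak subsequential limit converges weakly. Thus $p^k\rightharpoonup(z^\infty,w^\infty)\in Z$, and (12) gives the limits of $\{x^k\}$ and $\{y^k\}$. □

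**Remark 1.** The proof is quantitative. Squaring (9), summing, and using (8) and Lemma 4 yields

$$\sum_{k\ge k_0+N}\big(\|Lz^k-x^k\|^2+\|y^k-w^k\|^2\big)\le\frac{4C^2(M+D)^2}{\underline\rho(2-\bar\rho)}\operatorname{dist}(p^{k_0},Z)^2,$$

where $C$ does not depend on $M$ or $D$. This is an asynchronous counterpart of the residual bounds in [10, Lemma 8].

**Remark 2.** The brevity of the proof does not come from the special form of (2). The argument relies only on $(z,w)\mapsto(Lz,w)$ being a continuous linear map whose two components are orthogonal. For the inclusion $0\in Az+L^*B(Lz)$ underlying [6, 3], the map $(z,w)\mapsto\big((z,Lz),(-L^*w,w)\big)$ has the same property, and with $T=A\times B$ it produces the separators used there.

## 3 Asynchronous Implementation

In the computing model of [7, Section 3], the indices $1,\dots,n$ are partitioned into pools. Each pool has its own nonempty group of workers, and $W$ denotes the finite set of all workers.

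**Algorithm 2** ([7, Algorithms 4 and 5]). Fix $0<\underline\mu\le\bar\mu$ and $0<\underline\rho\le\bar\rho<2$. Initialize as in Algorithm 1, with all workers idle. For $k=0,1,\dots$:

1. In each pool that has idle workers, give one or more of them a task $(i,\mu,z^k,w_i^k)$, with $i$ in that pool and $\mu\in[\underline\mu,\bar\mu]$. The worker computes $\operatorname{Prox}^\mu_{T_i}(L_iz^k+\mu w_i^k)$.

2. Wait until some outstanding task is complete. Collect all completed tasks and mark their workers idle. For each collected index $i$, store one returned pair as $(x_i^k,y_i^k)$. Keep the previous pairs for the other indices.

3. Perform steps 2 and 3 of Algorithm 1 with $\rho_k\in[\underline\rho,\bar\rho]$.

The listings of Algorithms 4 and 6 in the preprint [7] omit the $\max\{0,\cdot\}$ from $\theta_k$. Its text identifies their coordination step with that of Algorithm 1, and we follow the text.

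**Assumption 6.** *There are an integer $\overline M\ge1$ and times $0<t_{\min}\le t_{\max}$ such that:*

1. *Any $\overline M$ consecutive assignments within a pool include every index of that pool.*
2. *The time from the assignment of a task to its completion lies in $[t_{\min},t_{\max}]$.*

The next result is [7, Proposition 15], and the counting argument is essentially the one given there.

**Proposition 7.** *If (2) has a solution and Assumption 6 holds, then the conclusions of Proposition 5 hold for Algorithm 2.*

*Proof.* Let $I_k$ be the set of indices collected at iteration $k$, and let $d(i,k)$ be the iteration at which the stored task was assigned. We obtain Algorithm 1 with $\hat k=0$ and no errors, so only parts 3 and 4 of Assumption 2 need checking.

Consider a task assigned at time $t$. Any later collection at which it is still unfinished occurs in $[t,t+t_{\max}]$ and takes a result from another worker. Collections from any one worker are at least $t_{\min}$ apart. Hence part 4 holds with
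$$D=(|W|-1)\big(1+\lfloor t_{\max}/t_{\min}\rfloor\big).$$

At the start of iteration $k$, a pool either has an idle worker or holds a task that will be collected by iteration $k-1+D$. It therefore receives an assignment in one of the iterations $k,\dots,k+D$. So each index is assigned during any $(D+1)\overline M$ consecutive iterations, and is collected at most $D$ iterations later. Part 3 thus holds with $M=(D+1)\overline M+D$. □

## 4 The ADMM-Like Algorithm

For problem (1) we use the same existence hypothesis as [7, Assumption 16].

**Assumption 8.** *There are $\lambda^*$ and $x_1^*,\dots,x_n^*$ with $\sum_iM_ix_i^*=b$ and $-M_i^\top\lambda^*\in\partial f_i(x_i^*)$ for every $i$.*

The optimal value of (1) is then $\zeta^*=\sum_if_i(x_i^*)$. Choose $b_1,\dots,b_n$ with sum $b$, and put

$$q_i(\lambda)=f_i^*(-M_i^\top\lambda)+\langle b_i,\lambda\rangle,$$

where $f_i^*$ is the conjugate of $f_i$. The dual of (1) is to minimize $\sum_iq_i$. Since $\partial f_i^*=(\partial f_i)^{-1}$ [15, Theorem 23.5], the subgradient inequality for $f_i^*$ gives

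$$-M_i^\top\lambda\in\partial f_i(x_i)\quad\Longrightarrow\quad b_i-M_ix_i\in\partial q_i(\lambda). \tag{13}$$

Each $q_i$ is closed, convex, and finite at $\lambda^*$. Its subdifferential is therefore maximal monotone [15, Corollary 31.5.2].

**Algorithm 3** ([7, Algorithms 6 and 7]). Run Algorithm 2 with every space equal to $\mathbb R^m$ and every $L_i$ the identity. A worker given the task $(i,\mu,z,w_i)$ computes

$$\hat x_i\in\operatorname*{Arg\,min}_{x_i}\Big\{f_i(x_i)+\langle z,M_ix_i\rangle+\tfrac\mu2\|M_ix_i-b_i+w_i\|^2\Big\}, \tag{14}$$

$$\lambda=z+\mu(M_i\hat x_i-b_i+w_i),\qquad y=b_i-M_i\hat x_i. \tag{15}$$

The result $(\hat x_i,\lambda,y)$ is stored as $(x_i^k,\lambda_i^k,y_i^k)$, and $(\lambda_i^k,y_i^k)$ serves as the $i$th pair in the coordination step.

The following result contains [7, Proposition 19]. Its maximality condition is [7, Assumption 17].

**Proposition 9.** *Suppose that Assumptions 6 and 8 hold and that every subproblem (14) assigned by Algorithm 3 has a solution. The last condition is automatic if each monotone operator $-M_i\circ\partial f_i^*\circ(-M_i^\top)$ is maximal. Then $\{z^k\},\{\lambda_1^k\},\dots,\{\lambda_n^k\}$ converge to a common dual solution,*

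$$\sum_{i=1}^nM_ix_i^k\to b,\qquad\sum_{i=1}^nf_i(x_i^k)\to\zeta^*,$$

*and every cluster point of $\{(x_1^k,\dots,x_n^k)\}$ solves (1).*

*Proof.* A point $\hat x_i$ solves (14) exactly when $-M_i^\top\lambda\in\partial f_i(\hat x_i)$, with $\lambda$ as in (15). Under the maximality condition, Minty's theorem supplies $\lambda$ and $\hat x_i\in\partial f_i^*(-M_i^\top\lambda)$ with $\lambda-\mu M_i\hat x_i=z+\mu(w_i-b_i)$. This $\hat x_i$ solves (14), which proves the claim about solvability.

By (13) and (15), each worker returns $y\in\partial q_i(\lambda)$ with $\lambda+\mu y=z+\mu w_i$. Hence Algorithm 3 is Algorithm 2 with $T_i=\partial q_i$. By (13) and Assumption 8, $\lambda^*$ solves (2). Proposition 7 now gives

$$z^k\to z^\infty,\qquad\lambda_i^k\to z^\infty,\qquad b_i-M_ix_i^k\to w_i^\infty\in\partial q_i(z^\infty),\qquad\sum_iw_i^\infty=0 .$$

Thus $z^\infty$ minimizes $\sum_iq_i$, and $\sum_iM_ix_i^k\to b$.

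Each sequence $g_i^k=M_i(x_i^*-x_i^k)$ converges, and $\sum_ig_i^k\to0$. For large $k$, the subgradient inequalities at $x_i^*$ and at $x_i^k$ give

$$\sum_i\langle\lambda^*,g_i^k\rangle\ \le\ \sum_if_i(x_i^k)-\zeta^*\ \le\ \sum_i\langle\lambda_i^k,g_i^k\rangle .$$

Both bounds tend to $0$, the upper one because the $\lambda_i^k$ have a common limit. Finally, any cluster point is feasible by continuity, and its objective value is at most $\zeta^*$ by lower semicontinuity. □

## References

[1] A. Alotaibi, P. L. Combettes, and N. Shahzad. Solving coupled composite monotone inclusions by successive Fejér approximations of their Kuhn-Tucker set. *SIAM J. Optim.*, 24(4):2076–2095, 2014.

[2] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, second edition, 2017.

[3] M. N. Bùi. Projective splitting as a warped proximal algorithm. Preprint 2106.02661, arXiv, 2021.

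[4] M. N. Bùi and P. L. Combettes. Warped proximal iterations for monotone inclusions. *J. Math. Anal. Appl.*, 491:124315, 2020.

[5] P. L. Combettes. The geometry of monotone operator splitting methods. *Acta Numer.*, 33:487–632, 2024.

[6] P. L. Combettes and J. Eckstein. Asynchronous block-iterative primal-dual decomposition methods for monotone inclusions. *Math. Program.*, 168:645–672, 2018.

[7] J. Eckstein. A simplified form of block-iterative operator splitting, and an asynchronous algorithm resembling the multi-block ADMM. Preprint, July 8, 2016. Journal version: *J. Optim. Theory Appl.*, 173:155–182, 2017. Numbering here refers to the preprint.

[8] J. Eckstein and B. F. Svaiter. A family of projective splitting methods for the sum of two maximal monotone operators. *Math. Program.*, 111:173–199, 2008.

[9] J. Eckstein and B. F. Svaiter. General projective splitting methods for sums of maximal monotone operators. *SIAM J. Control Optim.*, 48(2):787–811, 2009.

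[10] P. R. Johnstone and J. Eckstein. Convergence rates for projective splitting. Preprint 1806.03920, arXiv, 2018.

[11] P. R. Johnstone and J. Eckstein. Projective splitting with forward steps: asynchronous and block-iterative operator splitting. Preprint 1803.07043, arXiv, 2018.

[12] J. I. Madariaga. Inexact asynchronous block-iterative primal-dual decomposition algorithm for monotone inclusions. Preprint 2612.12008, arXiv, 2026.

[13] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29:341–346, 1962.

[14] Z. Opial. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Amer. Math. Soc.*, 73:591–597, 1967.

[15] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[16] M. V. Solodov and B. F. Svaiter. A hybrid projection-proximal point algorithm. *J. Convex Anal.*, 6(1):59–70, 1999.
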